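# A Short Proof of the Regret Bounds for Online Relative Entropy Policy Search

Claude

*Autonomous unpublished manuscript*

## Introduction

Consider the operator of a battery who decides every hour whether to charge or discharge it. The effect of each decision on the charge level has a reliable stochastic model, but electricity prices do not. Online learning in Markovian Decision Processes (MDPs) describes such situations. The transitions are known, the losses change arbitrarily, and the learner is judged by its regret against the best stationary policy over $T$ rounds.

Even-Dar et al. (2009) obtained $\mathcal O(\sqrt T)$ regret when all policies have mixing time at most $\tau$. Zimin (2013) analysed O-REPS, an online version of the method of Peters et al. (2010), for this problem and for episodic problems. The episodic results were developed in Zimin and Neu (2013). Dick et al. (2014) allowed approximate projections, Rivera Cardoso et al. (2019) treated large state spaces, and Zhao et al. (2022) treated changing comparators.

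Our subject is the main result of Zimin (2013), Theorem 2.4 of that thesis. Let $N\ge2$ be the number of state-action pairs, and put
$$\eta_0=\sqrt{\frac{\ln N}{T(2+\tau)}},\qquad B=\sqrt{T(2+\tau)\ln N}.$$
The theorem states that O-REPS with parameter $\eta_0$ has regret at most $B+4(1+\tau)$. Its proof actually gives $2B+4(1+\tau)$, as a factor 2 is dropped in the last step. We prove that for every $c>0$ the parameter $c\eta_0$ gives regret at most
$$\Big(\frac1c+\frac c4\Big)B+2(1+\tau).$$
For $c=1$ this improves the coefficient from $2$ to $5/4$, and for $c=2$ it gives the printed bound. We also show that $1/c+c/4$ cannot be lowered for any $c$. Hence **the printed bound is false for the printed parameter**, and the version proved here has the best possible leading coefficient. The two episodic theorems of the thesis follow as well, with smaller constants.

The thesis uses Bregman projections and their Pythagorean inequality to bound the regret. It then uses a Lagrange dual, Taylor estimates and Pinsker's inequality to show that the iterates move slowly. The shortest earlier route we know is the standard analysis of mirror descent (Beck and Teboulle (2003); see Xu (2026), Theorem A.3, for a version that includes the movement). That route still needs the three-point identity to make divergences telescope, and Pinsker's inequality to turn them into distances.

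The proof below uses no divergence, and so needs none of these tools. We join consecutive iterates by a curve that satisfies one linear equation. Testing this equation against the comparator gives the regret along the curve exactly, and testing it against the velocity bounds the speed. One mixing recursion then handles both the learner and the comparator. Beyond elementary calculus, we use only the implicit function theorem, the Cauchy–Schwarz inequality, the bound $\ln N$ on entropy, and the existence of a stationary distribution for a finite Markov chain.

Several ideas are borrowed. Interpolating an online algorithm in continuous time is due to Sorin (2009) and Kwon and Mertikopoulos (2017). The latter work is closest to ours in method, but controls the curve through convex conjugates and strong convexity. The curve is the Fisher–Rao flow, whose equation and the identity in Lemma 1.1(a) are known from Alvarez et al. (2004); see Müller et al. (2024) for its use in MDPs with a fixed loss. Our Cauchy–Schwarz step is the familiar infinitesimal form of Pinsker's inequality. The comparison with stationary losses comes from Even-Dar et al. (2009), and the mixing recursion appears in Zimin (2013). The contribution here is the resulting short proof, together with the sharp coefficient.

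Chapter 1 analyses the algorithm for linear losses, and Chapter 2 applies the analysis to MDPs. The whole proof of the main theorem consists of Proposition 1.1, inequality (1.3), Lemma 1.1, Theorem 1.1 and Lemma 2.1, which are combined in Theorem 2.3.

# Chapter 1. Online linear optimization

## 1.1 The problem description

Let the decision set $K$ be a non-empty intersection of the probability simplex in $\mathbb R^N$ with an affine subspace. In round $t$ the learner picks $q_t\in K$, observes a vector $\ell_t$ and pays $\langle q_t,\ell_t\rangle$.

We delete the coordinates that vanish on all of $K$. By averaging, $K$ then contains a strictly positive point. Let $V$ be the linear span of the differences of points of $K$. Constant vectors are orthogonal to $V$.

Products, quotients and functions of vectors are taken componentwise, and $0\ln0=0$. If the components of $z$ sum to zero and those of $f$ lie in $[0,1]$, then
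$$|\langle z,f\rangle|=|\langle z,f-\tfrac12\rangle|\le\tfrac12\|z\|_1.\tag{1.1}$$

## 1.2 Proximal Point Algorithm

**Definition 1.1.** For a vector $f$ let
$$Q(f)=\operatorname*{argmin}_{q\in K}\ \langle q,f+\ln q\rangle .$$
The entropic Proximal Point Algorithm with parameter $\eta>0$ plays
$$q_1=Q(0),\qquad q_{t+1}=Q(\eta\ell_t-\ln q_t).\tag{1.2}$$

Zimin (2013) describes $q_1$ and $q_{t+1}$ as the Kullback–Leibler projections onto $K$ of the uniform vector and of $q_te^{-\eta\ell_t}$. Up to additive constants, those projections minimize the same functions as (1.2), so the algorithms coincide.

**Proposition 1.1.** *The point $Q(f)$ is well defined, and it is the only strictly positive $q\in K$ such that $\ln q+f\perp V$. The map $Q$ is smooth.*

*Proof.* The objective is continuous and strictly convex on a compact convex set, so it has a unique minimizer. The function $u\ln u$ has slope $-\infty$ at $0$ and finite slope elsewhere. A point with a zero component is therefore improved by a small step towards a strictly positive point, so the minimizer is strictly positive.

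Near a strictly positive $q\in K$, the set $K$ coincides with $q+V$. By convexity, such a $q$ is the minimizer exactly when the gradient $f+\ln q+1$ is orthogonal to $V$. The Hessian $v\mapsto\sum_iv_i^2/q_i$ is positive definite on $V$, so the implicit function theorem shows that the solution is smooth in $f$. □

In particular $\ln q_1\perp V$. Since $\ln q_{T+1}\le0$, every $p\in K$ satisfies
$$\langle p,\ln q_{T+1}-\ln q_1\rangle\le-\langle p,\ln q_1\rangle=-\langle q_1,\ln q_1\rangle\le\ln N.\tag{1.3}$$

### 1.2.1 Analysis for bounded losses

Suppose that the components of every $\ell_t$ lie in $[0,1]$. Fix a round $t$ and apply its loss gradually:
$$q(s)=Q(s\eta\ell_t-\ln q_t),\qquad 0\le s\le1.$$
By Proposition 1.1, this is a smooth curve from $q_t$ to $q_{t+1}$, and $\ln q(s)-\ln q_t+s\eta\ell_t\perp V$. Differentiating in $s$ gives
$$\dot q/q+\eta\ell_t\ \perp\ V.\tag{1.4}$$

**Lemma 1.1.** *For every $p\in K$, the curve satisfies*
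$$\text{(a)}\quad\eta\langle q-p,\ell_t\rangle=\frac{d}{ds}\langle p,\ln q\rangle,\qquad\qquad\text{(b)}\quad\|\dot q\|_1\le\frac\eta2 .$$

*Proof.* Both $q-p$ and $\dot q$ belong to $V$. The inner product of (1.4) with $q-p$ gives (a), because $\langle q,\dot q/q\rangle=\sum_i\dot q_i=0$. For (b), use Cauchy–Schwarz with $\sum_iq_i=1$, then the inner product of (1.4) with $\dot q$, and then (1.1):
$$\|\dot q\|_1^2\le\langle\dot q,\dot q/q\rangle=-\eta\langle\dot q,\ell_t\rangle\le\frac\eta2\|\dot q\|_1.\qquad\square$$

**Theorem 1.1.** *For all $t$ and all $p\in K$,*
$$\|q_{t+1}-q_t\|_1\le\frac\eta2,\qquad\sum_{t=1}^T\langle q_t-p,\ell_t\rangle\le\frac{\ln N}{\eta}+\frac{\eta T}8.$$

*Proof.* Part (b) gives $\|q(s)-q_t\|_1\le\eta s/2$, which contains the first claim. Together with (1.1) and part (a), it also gives
$$\langle q_t-p,\ell_t\rangle\le\int_0^1\Big(\langle q(s)-p,\ell_t\rangle+\frac{\eta s}4\Big)ds=\frac{\langle p,\ln q_{t+1}-\ln q_t\rangle}{\eta}+\frac\eta8 .$$
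Sum over $t$ and apply (1.3). □

### 1.2.2 Analysis for non-negative losses

The next lemma is needed only for bandit information.

**Lemma 1.2.** *If all $\ell_t\ge0$, then for every $p\in K$,*
$$\sum_{t=1}^T\langle q_t-p,\ell_t\rangle\le\frac{\ln N}\eta+\frac\eta2\sum_{t=1}^T\langle q_t,\ell_t^2\rangle .$$

*Proof.* The vector $g=\ln q_{t+1}-\ln q_t+\eta\ell_t$ is orthogonal to $V$. Since $y\ge1-e^{-y}$ for all $y$, and $1-e^{-y}\ge y-y^2/2$ for $y\ge0$,
$$\langle p,g\rangle=\langle q_{t+1},g\rangle\ge\langle q_{t+1},1-e^{-g}\rangle=\langle q_t,1-e^{-\eta\ell_t}\rangle\ge\eta\langle q_t,\ell_t\rangle-\frac{\eta^2}2\langle q_t,\ell_t^2\rangle .$$
Sum over $t$ and apply (1.3). □

# Chapter 2. Markovian Decision Processes

## 2.1 The problem description

An MDP has a finite state space $\mathcal X$, a finite action space $\mathcal A$, a known transition function $P$ and an initial distribution $P_1$. We put $N=|\mathcal X||\mathcal A|$. Loss functions $\ell_1,\dots,\ell_T:\mathcal X\times\mathcal A\to[0,1]$ are fixed in advance.

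In round $t$ the learner chooses a policy $\pi_t$, draws $\mathbf a_t\sim\pi_t(\cdot|\mathbf x_t)$ and pays $\ell_t(\mathbf x_t,\mathbf a_t)$. It then observes $\ell_t$ and moves to $\mathbf x_{t+1}\sim P(\cdot|\mathbf x_t,\mathbf a_t)$. Let $\hat L_T$ be its expected total loss, and let $L_T(\pi)$ be that of an agent who always follows the policy $\pi$. Both start from $P_1$. The regret against $\pi$ is $\hat L_T-L_T(\pi)$.

## 2.2 Stationary distributions

Let $\Delta$ be the set of distributions $q$ on $\mathcal X\times\mathcal A$ that satisfy, for all $x$,
$$\sum_aq(x,a)=\sum_{x',a'}q(x',a')P(x|x',a').\tag{2.1}$$
A policy $\pi$ *generates* $q$ if $q(x,a)=\mu(x)\pi(a|x)$, where $\mu$ is the state marginal of $q$. In that case (2.1) says that $\mu P^\pi=\mu$, where $P^\pi$ is the transition matrix of $\pi$. Every $q\in\Delta$ is generated by some policy. Conversely, every policy generates some point of $\Delta$, because $P^\pi$ has a stationary distribution.

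**Definition 2.1 (O-REPS).** Run (1.2) with $K=\Delta$, and in round $t$ follow a policy $\pi_t$ that generates $q_t$. At states to which $q_t$ gives no mass, any fixed action distribution may be used.

## 2.3 Online loop-free stochastic shortest path problems

In the episodic problem the states are divided into layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, and each transition leads to the next layer. Round $t$ is now a whole passage from $x_0$ to $x_L$ under $\pi_t$, with loss $\ell_t$ at each of its $L$ steps.

Episodic O-REPS replaces $\Delta$ by the set $\Theta$ of non-negative vectors on $(\mathcal X\setminus\{x_L\})\times\mathcal A$ that give mass $1/L$ to $x_0$ and satisfy (2.1) in layers $1,\dots,L-1$. Each non-terminal layer then has mass $1/L$, so Chapter 1 applies. This is the decision set of Zimin (2013), with $x_L$ identified with $x_0$.

By induction over the layers, a policy that generates $q\in\Theta$ visits $(x,a)$ with probability $Lq(x,a)$. Conversely, the visit probabilities of any policy $\pi$ equal $Lp$ for some $p\in\Theta$. Therefore
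$$\hat L_T-L_T(\pi)=L\,\mathbb E\sum_{t=1}^T\langle q_t-p,\ell_t\rangle.\tag{2.2}$$

### 2.3.1 Episodic O-REPS with full information

**Theorem 2.1.** *With $\eta=\sqrt{(\ln N)/T}$, for every policy $\pi$,*
$$\hat L_T-L_T(\pi)\le\tfrac98L\sqrt{T\ln N}.$$

*Proof.* Insert Theorem 1.1 into (2.2). □

### 2.3.2 Episodic O-REPS with bandit information

Now the learner sees only the losses along its path. It runs the same algorithm on the estimates
$$\hat\ell_t(x,a)=\frac{\ell_t(x,a)}{q_t(x,a)}\,\mathbb I[(x,a)\text{ is visited in episode }t].$$
The starting point is still $Q(0)$, as the text and the proof in Zimin (2013) require. The pseudo-code there starts from the uniform policy instead.

**Theorem 2.2.** *With $\eta=\frac1L\sqrt{\frac{\ln N}{TN}}$, for every policy $\pi$,*
$$\hat L_T-L_T(\pi)\le\big(L+\tfrac12\big)\sqrt{TN\ln N}.$$

*Proof.* Given the earlier episodes, $\hat\ell_t$ has mean $L\ell_t$, and $\langle q_t,\hat\ell_t^2\rangle$ has mean $L\sum_{x,a}\ell_t(x,a)^2\le LN$. By (2.2) and Lemma 1.2,
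$$\hat L_T-L_T(\pi)=\mathbb E\sum_{t=1}^T\langle q_t-p,\hat\ell_t\rangle\le\frac{\ln N}\eta+\frac{\eta TLN}2.$$
Substitute the value of $\eta$. □

Theorems 2.2 and 2.3 of Zimin (2013) use the same parameters and have $2L$ in place of $\frac98L$ and $L+\frac12$.

## 2.4 Unichain Markovian Decision Processes

We return to the problem of Section 2.1, under the mixing assumption of the thesis.

### 2.4.1 Mixing times

**Assumption 1.** *There is $\tau>0$ such that, with $\gamma=e^{-1/\tau}$, all policies $\pi$ and all state distributions $\mu,\mu'$ satisfy*
$$\|\mu P^\pi-\mu'P^\pi\|_1\le\gamma\|\mu-\mu'\|_1.$$

Note that $1/(1-\gamma)=1+1/(e^{1/\tau}-1)\le1+\tau$.

**Lemma 2.1.** *Suppose that Assumption 1 holds. Let an agent follow a non-random sequence of policies $\pi_t$ that generate points $p_t\in\Delta$ with $\|p_{t+1}-p_t\|_1\le\delta$. Then its expected total loss differs from $\sum_{t=1}^T\langle p_t,\ell_t\rangle$ by at most $(1+\tau)(1+\delta T/2)$.*

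*Proof.* Let $\vartheta_t$ be the law of $\mathbf x_t$, let $\mu_t$ be the state marginal of $p_t$, and put $e_t=\|\vartheta_t-\mu_t\|_1$. The identity
$$\vartheta_{t+1}-\mu_{t+1}=(\vartheta_t-\mu_t)P^{\pi_t}+(\mu_t-\mu_{t+1})$$
gives $e_{t+1}\le\gamma e_t+\delta$. Since $e_1\le2$, the sum $S=\sum_{t=1}^Te_t$ satisfies $S\le2+\gamma S+\delta T$, and so $S\le(1+\tau)(2+\delta T)$. Finally, (1.1) with $f(x)=\sum_a\pi_t(a|x)\ell_t(x,a)$ shows that the expected loss of round $t$ differs from $\langle p_t,\ell_t\rangle$ by at most $e_t/2$. □

### 2.4.2 O-REPS with full information

We can now prove the main theorem.

**Theorem 2.3.** *Under Assumption 1, O-REPS with any $\eta>0$ satisfies, for every policy $\pi$,*
$$\hat L_T-L_T(\pi)\le\frac{\ln N}\eta+\frac{\eta T(3+2\tau)}8+2(1+\tau).$$

*Proof.* Let $\pi$ generate $p\in\Delta$. The policies of O-REPS depend only on the losses, so they are not random. Apply Lemma 2.1 to the learner, with $\delta=\eta/2$ from Theorem 1.1, and to $\pi$, with $\delta=0$:
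$$\hat L_T-L_T(\pi)\le\sum_{t=1}^T\langle q_t-p,\ell_t\rangle+(1+\tau)\Big(2+\frac{\eta T}4\Big).$$
By Theorem 1.1, the sum is at most $(\ln N)/\eta+\eta T/8$. □

**Corollary 2.1.** *With $\eta=c\sqrt{\frac{\ln N}{T(2+\tau)}}$ and $c>0$,*
$$\hat L_T-L_T(\pi)\le\Big(\frac1c+\frac c4\Big)\sqrt{T(2+\tau)\ln N}+2(1+\tau).$$

*Proof.* Use $(3+2\tau)/8\le(2+\tau)/4$. □

### 2.4.3 Tightness of the bound

Nothing above depends on this subsection. It shows that the correction to the printed statement is necessary, and that the short proof loses nothing in the leading coefficient.

**Proposition 2.1.** *Let $c>0$ and $C<1/c+c/4$. There are an MDP satisfying Assumption 1 and a policy $\pi$ such that, for all large $T$, O-REPS with $\eta=c\eta_0$ has*
$$\hat L_T-L_T(\pi)>CB+4(1+\tau)$$
*on some sequence of losses.*

*Proof.* We build the losses in two phases, one for each term of $1/c+c/4$.

*The MDP.* Fix $n\ge2$, and let $\tau=n^{2/3}$ and $\gamma=e^{-1/\tau}$. Take $\mathcal X=\{-1,1\}$, $\mathcal A=\{1,\dots,n\}$ and uniform $P_1$. Action $a$ keeps the state with probability $\gamma_a$ and otherwise redraws it uniformly, where $\gamma_1=0$ and $\gamma_a=\gamma$ for $a\ge2$. The comparator always plays action 1, so its state is always uniform.

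A state distribution is determined by its mean, and the $\|\cdot\|_1$-distance of two distributions is the distance of their means. For any policy $\pi'$, the matrix $P^{\pi'}$ acts on means as an affine map with slope
$$\beta(\pi')=\tfrac12\sum_{x,a}\pi'(a|x)\gamma_a\in[0,\gamma].$$
Hence Assumption 1 holds.

Condition (2.1) reads $\langle q,\phi\rangle=0$, where $\phi(x,a)=(1-\gamma_a)x$. So $\Delta$ contains every distribution that is symmetric in $x$, including the uniform distribution $u$, and $V=\{1,\phi\}^\perp$. Adding the orthogonality relations of Proposition 1.1 over the rounds gives
$$q_t=Q\Big(\eta\sum_{k<t}\ell_k\Big).\tag{2.3}$$

Let $T\to\infty$ with $n$ and $c$ fixed, so that $\eta^2T$ is constant. Let $T_1$ be the largest multiple of $2n$ not exceeding $T-T^{2/3}$.

*First phase.* For $t\le T_1$ put $\ell_t(x,a)=(1+\sigma_tx)/2$, where $\sigma_t$ is $+1$ for $n$ rounds, then $-1$ for $n$ rounds, and so on. Write $x$ also for the vector $(x,a)\mapsto x$. By (2.3), for $t\le T_1+1$ we have $q_t=Q(\theta_tx)$ with $\theta_t=\frac\eta2\sum_{k<t}\sigma_k=\mathcal O(\eta)$.

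The derivative $w$ of $\theta\mapsto Q(\theta x)$ at $0$ satisfies $w\in V$ and $w/u+x\perp V$. This gives $w=u(\alpha\phi-x)$ with $\alpha=\langle u,x\phi\rangle/\langle u,\phi^2\rangle$. Put $\beta=\gamma(1-1/n)$, so that $\langle u,x\phi\rangle=1-\beta$. By smoothness, $\beta(\pi_t)=\beta+\mathcal O(\eta)$ and
$$m_t:=\langle q_t,x\rangle=-\kappa\theta_t+\mathcal O(\eta^2),\qquad\kappa=1-\frac{(1-\beta)^2}{\langle u,\phi^2\rangle}\in[0,1].$$
Over each period of $2n$ rounds, $\sum\sigma_t\theta_t=-\eta n/2$. Therefore $\sum_{t\le T_1}\sigma_tm_t\ge-\mathcal O(1)$.

The lag $z_t=\mathbb E[\mathbf x_t]-m_t$ satisfies $z_1=0$ and
$$z_{t+1}=\beta(\pi_t)z_t+m_t-m_{t+1}.$$
Theorem 1.1 gives $|m_t-m_{t+1}|\le\eta/2$, so $|z_t|\le\eta(1+\tau)/2$. Consequently
$$(1-\beta)z_t=\tfrac12\kappa\eta\sigma_t-(z_{t+1}-z_t)+\mathcal O(\eta^2).$$
Multiply by $\sigma_t$ and sum. On each of the $T_1/n$ blocks of constant sign, the differences telescope to at most $\eta(1+\tau)$ in absolute value. The comparator pays $1/2$ per round, so the regret of this phase is
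$$\frac12\sum_{t\le T_1}\sigma_t(m_t+z_t)\ge\frac{\eta T_1}4\cdot\frac{\kappa-2(1+\tau)/n}{1-\beta}-\mathcal O(1).$$

*Second phase.* For $t>T_1$ put $\ell_t(x,a)=\mathbb I[a\ne1]$, so that the comparator pays nothing. The losses of the first phase add up to a constant vector. After $k$ rounds of the second phase, the iterate is therefore proportional to $e^{-\eta k\mathbb I[a\ne1]}$: this distribution lies in $\Delta$ by symmetry, and it satisfies the condition of Proposition 1.1 for (2.3).

In either state the learner's expected loss is then $h(k)=(n-1)/(e^{\eta k}+n-1)$. Since $h$ decreases, the regret of this phase is at least
$$\int_0^{T-T_1}h(k)\,dk=\frac1\eta\ln\frac n{1+(n-1)e^{-\eta(T-T_1)}}=\frac{\ln n}\eta-o(1).\tag{2.4}$$

*The total.* Here $N=2n$, so $1/\eta=B/(c\ln(2n))$ and $\eta T=cB/(2+\tau)$. Adding the two phases gives
$$\liminf_{T\to\infty}\frac{\hat L_T-L_T(\pi)}B\ge\frac1c\cdot\frac{\ln n}{\ln(2n)}+\frac c4\cdot\frac{\kappa-2(1+\tau)/n}{(1-\beta)(2+\tau)}.$$
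As $n\to\infty$, we have $1-\beta\sim n^{-2/3}$ and $\langle u,\phi^2\rangle\ge1/n$. Hence $\kappa\to1$, $(1-\beta)(2+\tau)\to1$ and $(1+\tau)/n\to0$, so the right-hand side tends to $1/c+c/4$. Fix $n$ for which it exceeds $C$. Since $B\to\infty$ while $\tau$ stays fixed, the claim follows. □

**Example 2.1.** The printed statement, which is the case $c=C=1$, already fails with one state and two actions, for any $\tau>0$. In the first phase, alternate the loss vectors $(1,0)$ and $(0,1)$. In each pair of rounds either action pays $1$, while the learner pays
$$\frac12+\frac1{1+e^{-\eta}}=1+\frac\eta4+\mathcal O(\eta^2).$$
By (2.4), the second phase adds at least $(\ln2)/\eta-o(1)=B-o(1)$. The regret thus exceeds $B$ by at least $(1-o(1))\eta T/8$, which is unbounded.

# Conclusion

Two inner products with the equation $\dot q/q+\eta\ell_t\perp V$ give the regret and the speed of O-REPS. One recursion transfers these bounds to a uniformly mixing MDP. The same optimality condition also gives both episodic theorems.

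For the parameter chosen in Zimin (2013), the best coefficient of $\sqrt{T(2+\tau)\ln N}$ that is valid for all MDPs is $5/4$. The printed coefficient $1$ is attained by doubling the parameter.
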